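\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Exactness of the Projective Penalty Method\\
via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Norkin's theorem that the projective penalty
function has the same local and global minimizers as the underlying
constrained problem. The feasible set is any nonempty closed subset of
$\R^n$, the objective is lower semicontinuous, and the penalty coefficient
is any positive number. Each direction of the equivalence follows from one
application of the triangle inequality. No uniqueness lemma or
semicontinuity theorem for projections is needed. As a result, the argument
also works in normed and geodesic metric spaces, for any objective whose
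penalty function is finite.
\end{abstract}

\section{Introduction}

An exact penalty function turns a constrained optimization problem into an
unconstrained one with the same solutions. The usual construction, due to
Eremin \cite{Eremin} and Zangwill \cite{Zangwill} and surveyed in
\cite{Burke}, needs an objective that is defined at infeasible points and a
coefficient that exceeds a threshold, which is usually unknown.

The projective penalty function needs neither. It evaluates the objective at
a nearest feasible point and adds a multiple of the distance to that point.
For convex feasible sets it was proposed by Norkin \cite{Norkin2020} and
analysed by Galvan, Sciandrone and Lucidi \cite{GSL}; see also \cite{NPK}.
Norkin \cite[Theorem~2]{Norkin2023} then proved its exactness for arbitrary
closed sets and lower semicontinuous objectives.

That proof, the only one we know of in this generality, rests on two
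auxiliary results. The first is upper semicontinuity of the multivalued
projection \cite[Proposition~1]{Norkin2023}, quoted from
\cite[Example~1.20]{RW}. The second is a geometric lemma
\cite[Lemma~1]{Norkin2023}, proved by the law of cosines and a case analysis
on an angle: if $y$ is a feasible point nearest to $x$, then $y$ is the
\emph{only} feasible point nearest to any point of $(x,y]$.

Our observation is that the penalty function is a minimum over nearest
points, so exhibiting \emph{one} nearest point bounds it from above, and an
upper bound is all that a descent argument requires. There is no need to
determine the projection. Relative to \cite{Norkin2023}, this note provides:
\begin{itemize}
\item a proof of the full theorem that uses neither auxiliary result and
treats local and global minimizers together;
\item an extension to spaces in which both auxiliary results are false, and
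to objectives that are not lower semicontinuous.
\end{itemize}
The idea of descending along the segment to a nearest point is taken from
\cite{Norkin2023}, where the convex case of the geometric lemma is credited
to \cite{GSL}. The two distance estimates \eqref{near} and \eqref{segment}
below are folklore in best approximation theory; the second says that
Voronoi cells are star-shaped. Our contribution is to show that these
one-line estimates suffice.

Section~\ref{main} contains the complete proof. Section~\ref{general}
treats non-Euclidean distances, and Section~\ref{conclusions} compares the
argument with the original one.

\section{Exactness of the projective penalty function}
\label{main}

Let $C\subseteq\R^n$ be nonempty and closed, and let $f:C\to\R$ be lower
semicontinuous. The constrained problem is
\begin{equation}
\label{constrained}
f(x)\to\min_{x\in C}.
\end{equation}
Write
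\[
d_C(x)=\inf_{c\in C}\|x-c\|,\qquad
\pi_C(x)=\{y\in C:\ \|x-y\|=d_C(x)\}.
\]
For $M>0$, the penalized problem is
\begin{equation}
\label{penalized}
F(x):=\min_{y\in\pi_C(x)}f(y)+M\,d_C(x)\to\min_{x\in\R^n}.
\end{equation}
The definition of $F$ makes sense by the Weierstrass theorem (a lower
semicontinuous function attains its minimum on a nonempty compact set).
Indeed, minimizing $\|x-\cdot\|$ over the part of $C$ in a large closed ball
about $x$ shows that $\pi_C(x)$ is nonempty. This set is closed and bounded,
so $f$ attains a minimum on it.

We denote by $B(x,r)$ the open ball, with $B(x,\infty)=\R^n$.

\begin{theorem}
\label{thm:main}
(Exactness of the projective penalty, \cite[Theorem~2]{Norkin2023}).
Let $C\subseteq\R^n$ be nonempty and closed, let $f:C\to\R$ be lower
semicontinuous, and let $M>0$. Then problems \eqref{constrained} and
\eqref{penalized} have the same local minimizers and the same global
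minimizers, and $F=f$ at each of them.
\end{theorem}

\begin{proof}
For $x\in C$ we have $\pi_C(x)=\{x\}$, so $F=f$ on $C$.

\emph{From \eqref{constrained} to \eqref{penalized}.}
Let $x^*\in C$ minimize $f$ on $C\cap B(x^*,r)$, where $0<r\le\infty$; the
global case is $r=\infty$. If $x\in B(x^*,r/2)$ and $y\in\pi_C(x)$, then
$\|x-y\|\le\|x-x^*\|$, and so
\begin{equation}
\label{near}
\|y-x^*\|\le\|y-x\|+\|x-x^*\|\le2\|x-x^*\|<r.
\end{equation}
Hence $f(y)\ge f(x^*)$ for every such $y$, and $F(x)\ge f(x^*)=F(x^*)$.
Thus $x^*$ minimizes $F$ on $B(x^*,r/2)$.

\emph{From \eqref{penalized} to \eqref{constrained}.}
Let $x$ be a local (global) minimizer of $F$. Choose $y\in\pi_C(x)$ with
$F(x)=f(y)+M\|x-y\|$. For every $z$ in the segment $[x,y]$ and every
$c\in C$,
\begin{equation}
\label{segment}
\|z-y\|=\|x-y\|-\|x-z\|\le\|x-c\|-\|x-z\|\le\|z-c\|.
\end{equation}
Hence $y\in\pi_C(z)$, and the definition of $F$ gives
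\begin{equation}
\label{descent}
F(z)\le f(y)+M\|z-y\|=F(x)-M\|x-z\|.
\end{equation}
If $x\ne y$, points $z\in(x,y]$ close to $x$ contradict the minimality of
$x$. So $x=y\in C$. Since $F=f$ on $C$, the point $x$ is a local (global)
minimizer of $f$ on $C$.
\end{proof}

Nothing in the rest of the paper is needed for Theorem~\ref{thm:main}.

\begin{remark}
(Geometric meaning). Over the Voronoi cell $\{z:\ y\in\pi_C(z)\}$ of each
$y\in C$, place the cone $z\mapsto f(y)+M\|z-y\|$. Then $F$ is the lower
envelope of these cones. By \eqref{segment}, one can slide down any cone to
its apex without leaving its cell. A local minimum of the envelope must
therefore be at an apex, that is, at a feasible point.
\end{remark}

\begin{remark}
(The radius $r/2$ is optimal). Take $C=\{0,1\}\subset\R$, $f(0)=0$ and
$f(1)=-M$. Then $0$ minimizes $f$ on $C\cap B(0,1)$, while
$F(1/2)=-M/2<F(0)$.
\end{remark}

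\section{The case of a non-Euclidean distance}
\label{general}

In \cite[Remark~2]{Norkin2023} it is noted that the method carries over to
metric spaces in which the two auxiliary results remain true. The proof
above does not need this condition.

Let $(X,d)$ be a metric space with the following property: for all
$x,y\in X$ and $0\le t\le d(x,y)$ there is $z\in X$ such that
\begin{equation}
\label{between}
d(x,z)=t,\qquad d(z,y)=d(x,y)-t.
\end{equation}
Every normed space, and more generally every geodesic space, has this
property. For a nonempty set $C\subseteq X$, define $d_C$ and $\pi_C$ by
means of $d$. For an arbitrary function $f:C\to\R$ and $M>0$, put
\begin{equation}
\label{generalF}
F(x):=\inf_{y\in\pi_C(x)}f(y)+M\,d_C(x),\qquad \inf\emptyset=+\infty.
\end{equation}
This function is finite exactly when every set $\pi_C(x)$ is nonempty and
$f$ is bounded below on it.

\begin{theorem}
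\label{thm:general}
(Exactness for a general distance and objective). Let $X$ have property
\eqref{between}, and let the function $F$ in \eqref{generalF} be finite on
$X$. Then $f$ on $C$ and $F$ on $X$ have the same local minimizers and the
same global minimizers, and $F=f$ at each of them.
\end{theorem}

\begin{proof}
The identity $F=f$ on $C$ and the first half of the proof of
Theorem~\ref{thm:main} hold in any metric space. It remains to show that a
local minimizer $x$ of $F$ lies in $C$.

Suppose $x\notin C$. Since $\pi_C(x)$ is nonempty, $d_C(x)>0$. Fix
$t\in(0,d_C(x)]$ so small that $F(z)\ge F(x)$ whenever $d(x,z)=t$. Given any
$y\in\pi_C(x)$, take $z$ as in \eqref{between}. For all $c\in C$,
\[
d(z,y)=d(x,y)-t\le d(x,c)-d(x,z)\le d(z,c).
\]
Hence $y\in\pi_C(z)$, and
\[
F(x)\le F(z)\le f(y)+M\,d_C(x)-Mt.
\]
As $t$ does not depend on $y$, taking the infimum over $y\in\pi_C(x)$ gives
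$F(x)\le F(x)-Mt$. This is impossible because $F(x)$ is finite.
\end{proof}

\begin{example}
\label{ex}
(Both auxiliary results can fail). Let $X=\ell^\infty$, with unit coordinate
vectors $e_k$, and let $C=\{y:\ y_1=0\}$. Then $d_C(x)=|x_1|$ and
\[
\pi_C(x)=\{y\in C:\ |y_k-x_k|\le|x_1|\ \text{for all }k\ge2\}.
\]
At every infeasible point this set is infinite, and even noncompact, so the
geometric lemma fails.

Next, for $k\ge2$ put $x^k=(1+1/k)e_1$ and
$y^k=(1+1/k)e_k\in\pi_C(x^k)$. The points $y^k$ lie outside $\pi_C(e_1)$,
and they form a closed set because their mutual distances exceed $1$. The
complement of this set is open and contains $\pi_C(e_1)$, but it contains
none of the sets $\pi_C(x^k)$, although $x^k\to e_1$. So $\pi_C$ is not
upper semicontinuous at $e_1$.

Theorem~\ref{thm:general} nevertheless applies to every $f:C\to\R$ that is
bounded below on bounded sets.
\end{example}

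\section{Discussion and conclusions}
\label{conclusions}

The proof of Theorem~\ref{thm:main} is simpler than that in
\cite{Norkin2023} in three respects.

First, the original argument computes $F$ exactly on the segment $(x,y]$,
and proves uniqueness of the projection there in order to do so. The bound
\eqref{descent} needs only the membership $y\in\pi_C(z)$. This removes the
geometric lemma, and with it all use of angles.

Second, the original argument invokes upper semicontinuity of the
multivalued projection. The projection has to be controlled only near a
feasible point, where \eqref{near} does this directly and gives the optimal
radius.

Third, since that radius is explicit, the global statement is the case
$r=\infty$ of the local one, and four implications become two.

What remains is one triangle inequality in each direction.
Theorem~\ref{thm:general} and Example~\ref{ex} confirm that the auxiliary
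results are not being used implicitly, since the argument survives where
they fail. Finite dimension, closedness of $C$ and lower semicontinuity of
$f$ serve only to ensure that the penalty function is well defined.

\end{document}
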